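\documentclass[conference,10pt]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\av}[1]{\left\langle #1 \right\rangle_{T}}
\newcommand{\Aa}{\overline{A}^{\text{ave}}}
\newcommand{\Ap}{\overline{A}^{\text{p}}}
\newcommand{\Aas}{\overline{A}^{\text{ave}\ast}}
\newcommand{\Aps}{\overline{A}^{\text{p}\ast}}

\begin{document}

\title{A Simple Proof of the Age-Based Scheduling Guarantee for Wireless Networks with Unknown Channel State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Age of information (AoI) quantifies how stale the latest update held by a receiver is. Talak, Kadota, Karaman, and Modiano proved that their age-based scheduling policy is within factor $4$ of the optimal peak and average age, in single-hop networks with general interference constraints and i.i.d.\ channels whose current state is unknown. We give a simpler, self-contained proof in the same model, with ties broken by a fixed rule. It rests on one deterministic inequality for the interval between two deliveries on a link. The proof recovers their bounds for every value of the policy parameter, and it lowers the factor to $3$. An example with staggered initial ages shows that $3$ cannot be lowered. We also revisit their virtual queue based policy. Provided its activation frequencies exist and are positive, their additive bound holds when its parameter $V$ is at least $3-2\sqrt{2}$. We show that this bound can fail for smaller $V$.
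\end{abstract}

\section{Introduction}
\label{sec:intro}
A receiver that tracks a remote source needs its most recent update to be fresh. Age of information (AoI), introduced in~\cite{Kaul11,Kaul12}, records how old that update is. When wireless links interfere, the scheduler decides which receivers are refreshed in each slot, and one would like a simple rule that keeps all the ages small.

For broadcast networks, where one link is active at a time, a max-weight rule was shown to be within factor $4$ of the optimal average age in~\cite{Kadota18}, by a quadratic Lyapunov function. In such networks, a linear Lyapunov function gives factor $2$ for rules that rank links by a suitable multiple of their age; see~\cite{Kadota19,Tripathi23}. For general interference constraints, a stationary randomized policy obtained from a convex program was shown in~\cite{TalakGen} to be peak age optimal, and within factor $2$ of the optimal average age.

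Talak, Kadota, Karaman, and Modiano~\cite{TKKM} proposed an age-based policy $\pi_A$ that needs no such program. It activates the feasible set with the largest weighted sum of a quadratic function of the ages. They proved that $\pi_A$ is within factor $4$ of both the optimal peak age and the optimal average age~\cite[Theorem~3]{TKKM}. The same method is used for known channel states in~\cite{TalakCSI}.

That proof, however, has many parts. It uses the optimal stationary policy of~\cite{TalakGen}, a formula for average age in terms of squared peaks, and a drift-plus-penalty bound with a tuned parameter. A second Lyapunov function and the Foster--Lyapunov criterion then justify the formula. The shorter linear argument does not apply, because taking square roots of the link weights preserves the best single link but not the best set of links.

In this paper, we prove the theorem without these parts. We cut the age curve of a link at its deliveries, and complete one square on each piece. We then add over the links, and use the fact that a maximum is at least an average. This compares $\pi_A$ directly with any competing policy, and yields factor $3$ in place of $4$. The model is that of~\cite{TKKM}, and ties are broken by a fixed rule. We show that factor $3$ is best possible when the initial ages are arbitrary. To our knowledge, both of these facts are new. In a separate section, we prove a corrected form of the bound in~\cite{TKKM} for the virtual queue based policy, assuming that its activation frequencies exist and are positive.

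Several ingredients are borrowed. Comparing a max-weight decision with an average of feasible decisions goes back to~\cite{TassiEp92}, and is also used in~\cite{TKKM}. Cutting the age curve at deliveries is the usual route to \emph{lower} bounds on age; see~\cite[Theorem~6]{Kadota18}. Lemma~\ref{lem:peak} is essentially~\cite[Theorems~1 and~2]{TalakGen}, and we prove it in full. The new step is Lemma~\ref{lem:run}, which uses the same cut for the upper bound.

\section{System Model}
\label{sec:model}
The network has a finite set of links $E$ and a collection $\mathcal{A}$ of feasible activation sets. The empty set is feasible, and every link lies in some feasible set. In each slot $t \geq 0$, the scheduler activates a set $m_t \in \mathcal{A}$, and $U_e(t)$ is the indicator of $e \in m_t$.

The channel vectors $\mathbf{S}(t) \in \{0,1\}^{E}$ are i.i.d.\ over time, with $\gamma_e = \mathbb{P}[S_e(t) = 1] > 0$. The scheduler knows the past but not the current channel state, so $\mathbf{S}(t)$ is independent of the past and of $m_t$, jointly. Link $e$ has a \emph{delivery} in slot $t$ if $D_e(t) = U_e(t)S_e(t)$ equals $1$. Its age starts at any fixed positive integer $A_e(0)$, and obeys
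\begin{equation}
\label{eq:evol}
A_e(t+1) = 1 + \left(1 - D_e(t)\right)A_e(t).
\end{equation}

For a process $X$, write $\av{X} = \frac{1}{T}\sum_{t=0}^{T-1}\EX{X(t)}$. The average and peak age of link $e$ are
\begin{equation*}
\Aa_e = \limsup_{T \to \infty} \av{A_e}, \qquad \Ap_e = \limsup_{T \to \infty} \frac{\av{D_e A_e}}{\av{D_e}}.
\end{equation*}
Given weights $w_e > 0$, the network ages are $\Aa = \sum_e w_e \Aa_e$ and $\Ap = \sum_e w_e \Ap_e$. Both are at least $W = \sum_e w_e$.

\subsection{Scheduling Policies}
Let $\Pi$ be the class of policies for which $\frac{1}{T}\sum_{t<T}U_e(t)$ converges almost surely to a positive limit, for every $e$. Let $f_e(\pi)$ be the mean of this limit, and put $p_e(\pi) = \gamma_e f_e(\pi) \in (0,1]$. The optimal ages $\Aas$ and $\Aps$ are the infima over $\Pi$.

Suppose that a policy always activates a set that maximizes $\sum_{e \in m} w_e\gamma_e Y_e(t)$, where each $Y_e(t)$ is a bounded random variable determined by the past. Then, under this policy,
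\begin{equation}
\label{eq:max}
\sum_{e \in E} w_e \av{\left(D_e - p_e(\pi)\right) Y_e} \geq 0 \quad \text{for all } \pi \in \Pi.
\end{equation}
Indeed, $\mathbf{f}(\pi)$ is a convex combination of indicator vectors of feasible sets, so $\sum_e w_e\gamma_e (U_e(t) - f_e(\pi))Y_e(t) \geq 0$. Moreover, $\EX{D_e(t)Y_e(t)} = \gamma_e\EX{U_e(t)Y_e(t)}$ by independence.

\subsection{Peak and Average Age}
Between two deliveries, the age runs through $1, 2, \ldots, n$. Any sum along the age curve can therefore be collected run by run. For a function $h$, put $H(n) = \sum_{a=1}^{n}h(a)$ and $H(0) = 0$. Then
\begin{multline}
\label{eq:runs}
\sum_{t<T} h(A_e(t)) = \sum_{t<T} D_e(t)H(A_e(t)) \\ + H(A_e(T)-1) - H(A_e(0)-1).
\end{multline}
To check this, note from~\eqref{eq:evol} that $H(A_e(t+1)-1) = (1-D_e(t))H(A_e(t))$. Subtract $H(A_e(t)-1)$ from both sides, and sum over $t$.

The following lemma relates the two age metrics.
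\begin{framed}
\begin{lemma}
\label{lem:peak}
For every link $e$:

(a) under any policy, $\Ap_e \leq 2\Aa_e - 1$ if $\Aa_e$ is finite;

(b) under any $\pi \in \Pi$, $\Ap_e = 1/p_e(\pi)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:peak}.
\end{IEEEproof}

\section{Age-Based Policy}
\label{sec:age}
Fix $\beta \in \mathbb{R}$, and let
\begin{equation*}
g(a) = a^2 + \beta a, \qquad c(\beta) = \frac{3+\beta}{2} - \frac{(3\beta-1)^2}{48}.
\end{equation*}
We begin with an inequality for a single link. It holds for every sequence of deliveries.
\begin{framed}
\begin{lemma}
\label{lem:run}
Let $0 < p \leq 1$. On every sample path, and for all $T$,
\begin{multline*}
\sum_{t<T}\Big[ 2A_e(t) - 1 + \left(D_e(t) - p\right) g(A_e(t)) \Big] \\ \leq \Big(\frac{3}{p} - c(\beta)\Big)T + C,
\end{multline*}
where $C$ depends only on $p$, $\beta$, and $A_e(0)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
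See Appendix~\ref{pf:run}.
\end{IEEEproof}
To see where the $3$ comes from, keep only the leading terms. A run of length $n$ contributes $n^2 + n^2 - pn^3/3$ to the left side. This is $2n - pn^2/3$ per slot, which never exceeds $3/p$.

The policy of~\cite{TKKM} is the one to which~\eqref{eq:max} applies with $Y_e = g(A_e)$.
\begin{framed}
\textbf{Age-based Policy $\pi_A$} In slot $t$, activate
\begin{equation*}
m_t \in \arg\max_{m \in \mathcal{A}} \sum_{e \in m} w_e\gamma_e\, g(A_e(t)).
\end{equation*}
Ties are broken by a fixed, possibly randomized, rule that depends only on the age vector $\mathbf{A}(t)$.
\end{framed}
The convention on ties makes $\mathbf{A}(t)$ a time-homogeneous Markov chain, as the proof in~\cite{TKKM} also requires. We now state the main result. The bounds~\eqref{eq:old1} and~\eqref{eq:old2} are those of~\cite[Theorem~3]{TKKM}.
\begin{framed}
\begin{theorem}
\label{thm:main}
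For every $\beta \in \mathbb{R}$, all initial ages, and any fixed tie-breaking rule,
\begin{align}
\Aa(\pi_A) &\leq 3\Aas - \left(1 + c(\beta)/2\right)W, \label{eq:new1}\\
\Ap(\pi_A) &\leq 3\Aps - c(\beta)W. \label{eq:new2}
\end{align}
In particular,
\begin{align}
\Aa(\pi_A) &\leq 4\Aas - \tfrac{10+2\beta-\beta^2}{4}\,W, \label{eq:old1}\\
\Ap(\pi_A) &\leq 4\Aps - \tfrac{4+2\beta-\beta^2}{2}\,W. \label{eq:old2}
\end{align}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Fix any $\pi \in \Pi$, and write $p_e = p_e(\pi)$ and $c = c(\beta)$. All processes below evolve under $\pi_A$.

\textbf{Part A} (the bound): Apply Lemma~\ref{lem:run} to each link with $p = p_e$. Take expectations, multiply by $w_e/T$, and add. By~\eqref{eq:max}, the terms containing $g$ have a nonnegative sum, so we may drop them. By Lemma~\ref{lem:peak}(b), $\sum_e w_e/p_e = \Ap(\pi)$. Hence
\begin{equation}
\label{eq:finite}
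2\sum_{e \in E} w_e\av{A_e} - W \leq 3\Ap(\pi) - cW + O(1/T).
\end{equation}

\textbf{Part B} (the limit): The definition of $\Aa$ takes a separate $\limsup$ on each link, so we check that each $\av{A_e}$ converges. Repeat Part~A with $p = p_e/2$. The left side gains the term $\frac{1}{2}\sum_e w_e p_e\av{g(A_e)}$, which is therefore bounded above. Let $M(t) = \max_e A_e(t)$. Since $g(a) \geq (a^2 - \beta^2)/2$, there is a constant $B$ with $\av{M^2} \leq B$ for all $T$. Thus, for every $K$,
\begin{equation*}
0 \leq \av{A_e} - \av{A_e \mathbb{I}_{\{M \leq K\}}} \leq B/K.
\end{equation*}
For any time-homogeneous Markov chain on a countable set, the averages $\frac{1}{T}\sum_{t<T}P^t(x,y)$ of the transition probabilities converge~\cite[Part~I, Sec.~6]{Chung}. Only finitely many age vectors have $M \leq K$, so $\av{A_e \mathbb{I}_{\{M \leq K\}}}$ converges. As $K$ is arbitrary, so does $\av{A_e}$.

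\textbf{Part C} (the constants): Let $T \to \infty$ in~\eqref{eq:finite}, and apply Lemma~\ref{lem:peak}(a) to $\pi_A$ and to $\pi$:
\begin{align*}
\Ap(\pi_A) \leq 2\Aa(\pi_A) - W &\leq 3\Ap(\pi) - cW \\
&\leq 6\Aa(\pi) - (3+c)W.
\end{align*}
Taking infima over $\pi \in \Pi$ gives~\eqref{eq:new1} and~\eqref{eq:new2}. Finally, put
\begin{equation*}
d = 1 + c - \frac{4+2\beta-\beta^2}{2} = \frac{15\beta^2 - 18\beta + 23}{48} > 0.
\end{equation*}
Both optimal ages are at least $W$. So the right sides of~\eqref{eq:old1} and~\eqref{eq:old2} exceed those of~\eqref{eq:new1} and~\eqref{eq:new2} by at least $dW/2$ and $dW$, respectively.
\end{IEEEproof}

The finite horizon bound~\eqref{eq:finite} holds however ties are broken. The constant $c(\beta)$ is largest at $\beta = 5/3$, where both~\eqref{eq:new1} and~\eqref{eq:new2} become three times the optimum minus $2W$.

\subsection{Tightness of the Factor}
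No choice of $\beta$ improves the factor in Theorem~\ref{thm:main}.
\begin{framed}
\begin{theorem}
\label{thm:tight}
For every $\beta \in \mathbb{R}$, there is a sequence of networks, with suitably chosen initial ages, along which $\Aa(\pi_A)/\Aas$ and $\Ap(\pi_A)/\Aps$ both tend to $3$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Take an integer $n > |\beta|$, so that $g(n) > g(a)$ for $0 \leq a < n$. Let $k$ be the least integer with
\begin{equation}
\label{eq:k}
k\,g(n) > \sum_{a=1}^{n}\max\{g(a), 0\}.
\end{equation}
Then $k/n \to 1/3$ as $n \to \infty$. Arrange $nk$ links, with $w_e = \gamma_e = 1$, in $n$ rows and $k$ columns. A set is feasible if it lies within one row or within one column. Start the links of row $i$ at age $i$.

Whenever the row ages are a permutation of $1, \ldots, n$, the full oldest row is the unique maximizer, by~\eqref{eq:k}. Activating it produces another permutation. So $\pi_A$ cycles through the rows, and each link has peak age $n$ and average age $(n+1)/2$. Cycling through the columns instead gives $k$ and $(k+1)/2$. Both ratios are thus at least $3 - o(1)$, and Theorem~\ref{thm:main} bounds them by $3 + o(1)$, since the optimal ages per link are of order $n$.
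\end{IEEEproof}

\section{Virtual-Queue Based Policy}
\label{sec:queue}
This section is independent of Section~\ref{sec:age}. It treats the other policy of~\cite{TKKM}, which has a parameter $V > 0$.
\begin{framed}
\textbf{Virtual Queue based policy $\pi_Q$} Set $Q_e(0) = 1$. In slot $t$, activate a set that maximizes $\sum_{e \in m} w_e\gamma_e Q_e(t)$. With $\alpha_e(t) = \sqrt{V/Q_e(t)}$, update
\begin{equation*}
Q_e(t+1) = \max\{Q_e(t) + \alpha_e(t) - D_e(t),\, 1\}.
\end{equation*}
\end{framed}
Theorem~2 of~\cite{TKKM} asserts, for every $V > 0$, that
\begin{equation}
\label{eq:oldQ}
\Ap(\pi_Q) \leq \Aps + \frac{1+V}{2V}\,W.
\end{equation}
Its proof applies to $\pi_Q$ a lemma stated for policies in $\Pi$, and we make that assumption explicit. It also uses $(\alpha_e - D_e)^2 \leq V$, which can fail when $V < 1$. We shorten that drift argument and repair this step.
\begin{framed}
\begin{theorem}
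\label{thm:Q}
Let $b = \max\{1, V, 2 - 2\sqrt{V}\}$. If $\pi_Q \in \Pi$, then
\begin{equation*}
\Ap(\pi_Q) \leq \Aps + \frac{b}{2V}\,W,
\end{equation*}
and so~\eqref{eq:oldQ} holds for $V \geq 3 - 2\sqrt{2}$. For $V = 1/100$, there are a network and a tie-breaking rule for which $\pi_Q \in \Pi$ and~\eqref{eq:oldQ} is false.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:Q}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We derived the guarantee of~\cite{TKKM} for the age-based policy from one inequality for a single run of the age curve. Summing the age exactly over each run shortens the proof, and replaces factor $4$ by factor $3$, which is best possible over arbitrary initial ages. We also showed that the additive bound for the virtual queue based policy needs a correction for small $V$, and proved a corrected bound when that policy lies in $\Pi$.

\appendix

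\subsection{Proof of Lemma~\ref{lem:peak}}
\label{pf:peak}
We omit the index $e$. Let $N$ be the number of deliveries in the first $T$ slots. Taking $h = 1$ in~\eqref{eq:runs} gives
\begin{equation}
\label{eq:peaks}
\av{DA} = 1 + \frac{A(0) - \EX{A(T)}}{T}.
\end{equation}

(a) Cut the first $T$ slots after each delivery. This gives $N+1$ runs, the last possibly empty, whose lengths $n_i$ add up to $T$. The age in the $j$th slot of a run is at least $j$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{t<T}\left(2A(t) - 1\right) \geq \sum_i n_i^2 \geq \frac{T^2}{N+1}.
\end{equation*}
Jensen's inequality gives $2\av{A} - 1 \geq 1/(\av{D} + 1/T)$. Hence $\liminf_T \av{D} \geq 1/(2\Aa - 1)$, while $\limsup_T \av{DA} \leq 1$ by~\eqref{eq:peaks}.

(b) The variables $D(t) - \gamma U(t)$ are bounded martingale differences, so their time average tends to $0$ almost surely. Thus $N/T$ has an almost surely positive limit, with mean $p(\pi)$. For each $\epsilon > 0$, the last $\epsilon T$ slots before $T$ then contain a delivery for all large $T$. So $A(T)/T \to 0$ almost surely. Bounded convergence and~\eqref{eq:peaks} give $\av{D} \to p(\pi)$ and $\av{DA} \to 1$.

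\subsection{Proof of Lemma~\ref{lem:run}}
\label{pf:run}
For $n \geq 1$, put $x = n + 3(1+\beta)/4$ and $\delta = (3\beta-1)/4$. Then
\begin{equation*}
\frac{1}{n}\sum_{a=1}^{n} g(a) = \frac{(n+1)(2n+1+3\beta)}{6} = \frac{x^2 - \delta^2}{3}.
\end{equation*}
The contribution per slot of a complete run of length $n$ is therefore
\begin{align*}
&\frac{1}{n}\Big[g(n) + \sum_{a=1}^{n}\big(2a - 1 - p\,g(a)\big)\Big] \\
&\quad= 2n + \beta - \frac{p(x^2 - \delta^2)}{3} \\
&\quad= \frac{3}{p} - \frac{(px-3)^2}{3p} + \frac{p\,\delta^2}{3} - \frac{3+\beta}{2} \;\leq\; \frac{3}{p} - c(\beta),
\end{align*}
where we used $p \leq 1$. In other words, the function
\begin{equation*}
h(a) = 3/p - c(\beta) - (2a-1) + p\,g(a)
\end{equation*}
satisfies $H(n) \geq g(n) \geq -\beta^2/4$ for all $n \geq 0$. Substituting in~\eqref{eq:runs}, we obtain
\begin{equation*}
\sum_{t<T} h(A_e(t)) \geq \sum_{t<T} D_e(t)\,g(A_e(t)) - C,
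\end{equation*}
with $C = \beta^2/4 + H(A_e(0)-1)$. This is the lemma.

\subsection{Proof of Theorem~\ref{thm:Q}}
\label{pf:Q}
\emph{The bound}: Fix $\pi \in \Pi$ and a link $e$. Write $p = p_e(\pi)$, write $Q, \alpha, D$ for the values in slot $t$, and let $Q_{+} = Q_e(t+1)$. Put $r = Q_{+}^2 - Q^2 - 2Q(\alpha - D)$. If $Q_{+} = Q + \alpha - D$, then $r = (\alpha - D)^2 \leq \max\{1, V\}$. Otherwise $Q_{+} = D = 1$, and
\begin{equation*}
r = 2 - (Q-1)^2 - 2\sqrt{VQ} \leq 2 - 2\sqrt{V}.
\end{equation*}
So $r \leq b$. Since $Q = V/\alpha^2$, the inequality $(\alpha - p)^2 \geq 0$ gives $Q(\alpha - p) \leq V/p - V/\alpha$. Hence
\begin{equation*}
\frac{Q_{+}^2 - Q^2}{2} \leq \frac{b}{2} + \frac{V}{p} - \frac{V}{\alpha} - (D - p)Q.
\end{equation*}
Average over $t < T$, add over the links with weights $w_e$, and use~\eqref{eq:max} with $Y_e = Q_e$:
\begin{equation}
\label{eq:alpha}
\sum_{e \in E} w_e\av{1/\alpha_e} \leq \Ap(\pi) + \frac{bW}{2V} + \frac{W}{2VT}.
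\end{equation}

The update rule gives $\sum_{t<T}(\alpha_e(t) - D_e(t)) \leq Q_e(T)$. It also gives $Q_e(T) \leq K + \sqrt{V} + T\sqrt{V/K}$ for every $K \geq 1$, because a queue above $K$ grows by at most $\sqrt{V/K}$ per slot. Therefore $\limsup_T\av{\alpha_e} \leq p_e(\pi_Q)$. By Jensen's inequality and Lemma~\ref{lem:peak}(b), $\liminf_T\av{1/\alpha_e} \geq \Ap_e(\pi_Q)$. Substituting in~\eqref{eq:alpha} and taking the infimum over $\pi$ proves the bound. Finally, $b \leq 1 + V$ exactly when $V \geq 3 - 2\sqrt{2}$.

\emph{The counterexample}: Let $V = 1/100$ and $n \geq 20$. Take one heavy link of weight $1$, and $3n$ light links of weight $\epsilon = 1/(Vn^2 + 4)$. All channels are reliable, and any set of at most four links is feasible. Split the light links into $n$ triples. Consider the schedule that activates the heavy link in every slot and the triples cyclically. We claim that it always activates a maximizing set.

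List the queue lengths of the triples as $q_1, \ldots, q_n$, in order of their next activation. The map $F(q) = q + \sqrt{V/q}$ is increasing and $1$-Lipschitz on $[1,\infty)$, and the next list is
\begin{equation*}
F(q_2), \ldots, F(q_n), \max\{F(q_1) - 1, 1\}.
\end{equation*}
By induction, $q_1 \geq \cdots \geq q_n \geq q_1 - 1$ in every slot. The mean of the list grows by less than $1$ per slot. It does not grow when $q_n \geq Vn^2$, since then each entry gains at most $1/n$ and the first loses $1$. So the mean never exceeds $Vn^2 + 2$, and $q_1 \leq Vn^2 + 3 < 1/\epsilon$. The heavy link and the first triple therefore have the four largest values of $w_eQ_e$, which proves the claim.

This schedule is thus $\pi_Q$, with ties broken in its favor. It lies in $\Pi$, and its peak age is $1 + 3\epsilon n^2$, which tends to $301$ as $n \to \infty$.

Now activate the heavy link only in every fourth slot, and give all remaining places to the light links cyclically. Each light link then has frequency $5/(4n)$. By Lemma~\ref{lem:peak}(b), $\Aps \leq 4 + 12\epsilon n^2/5$, and this bound tends to $244$. Since $W \to 1$, the right side of~\eqref{eq:oldQ} is at most $294.5 + o(1)$. Hence~\eqref{eq:oldQ} fails for all large $n$.

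\end{document}
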